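# Overshoot of Saturated Gradient Play in Strongly Monotone Games with Many Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saturated gradient play, in which each player clips its own gradient, converges in every smooth strongly monotone game. This paper asks whether its transient is bounded uniformly in the number $N$ of players. The overshoot is the largest factor by which the Euclidean distance to the Nash equilibrium grows, and $\kappa$ is the condition number of the pseudo-gradient. Firstly, for a common symmetric input limit, the overshoot is shown to be at most $2\kappa N^{1/2-1/(\kappa+1)}$, and at most $4/(2-\kappa^2)$ if $\kappa<\sqrt2$. Then, linear-quadratic games are constructed whose overshoot, from initial errors of order $N$, is at least of order $N^{1/2-13/\kappa}$ for $\kappa>26$ and is unbounded in $N$ already for $\kappa=12$. Uniform stability is therefore lost at a critical condition number between $\sqrt2$ and $12$. Corresponding bounds are obtained for the time spent in saturation, and the equilibrium is shown to be unstable in a game with a continuum of players. Lastly, if arbitrary asymmetric limits are allowed, the critical condition number is exactly $1$.

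## I. Introduction

Nash equilibrium seeking is intended for large multi-agent systems, so its guarantees should survive as players are added. Unsaturated gradient play meets this requirement. In a strongly monotone game, the distance to the equilibrium decreases along every trajectory, whatever the number of players [1]. Consensus-based strategies [2] carry gradient play over to networks.

Bounded inputs were introduced into this problem by Ye [3], who proved global asymptotic stability for saturated gradient play and for a distributed version of it. High-order players with saturated inputs were treated in [4], and fully distributed designs on directed graphs in [5]. The linear system $\dot{\mathbf x}=\mathrm{sat}(A\mathbf x)$ was studied earlier in [6]. In [7], it was observed that a coordinatewise nonlinearity destroys monotonicity, and the resulting proximal method was analyzed in the dual space. Pointwise saturation in $L^2$ was shown in [8] to destroy uniform convergence, for systems that are contractions and hence cannot overshoot. However, these works do not determine how far the actions can move away from the equilibrium. The Lyapunov function of [3] implies a bound of order $\kappa\sqrt N$ on the overshoot, and we know of no better general bound and of no lower bound that grows with $N$.

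This leaves a question in the spirit of string stability [9]: *does the factor $\sqrt N$ come from the proof, or from the dynamics?* For large $\kappa$, almost all of it comes from the dynamics. The contributions are as follows.

1) For a common symmetric limit and fixed $\kappa>26$, the worst overshoot lies between constant multiples of $N^{1/2-13/\kappa}$ and $N^{1/2-1/(\kappa+1)}$. The worst time in saturation, relative to the minimum time needed to reach the equilibrium, lies between constant multiples of $N^{1-13/\kappa}$ and $N^{1-1/(\kappa+1)}$.

2) The overshoot is bounded independently of $N$ for $\kappa<\sqrt2$, and grows like a power of $N$ for $\kappa\ge12$. The growth persists in the distributed strategy of [3] at high consensus gains. With a continuum of players, it produces unbounded trajectories.

3) Symmetry of the limits matters. With arbitrary asymmetric limits, the overshoot is unbounded in $N$ for every $\kappa>1$. Saturating a tracking error instead of the gradient gives the bound $\sqrt{1+\kappa}$ for all limits, when the players know a common reference exactly.

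**Notations:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_\infty$ is the maximum norm. $\mathbf 1_n$ is the vector of $n$ ones, $\otimes$ is the Kronecker product, and $\delta_{kl}$ is the Kronecker delta.

## II. Problem Formulation

Player $i\in\{1,\dots,N\}$ has an action $x_i\in\mathbb R$, a cost $f_i(\mathbf x)$ and dynamics $\dot x_i=u_i$, where $-\underline U_i\le u_i\le\bar U_i$ and $\underline U_i,\bar U_i>0$. Let $F=(\partial f_1/\partial x_1,\dots,\partial f_N/\partial x_N)^T$.

**Assumption 1.** Each $f_i$ is $\mathcal C^2$.

**Assumption 2.** There are $0<m\le L$ such that, for all $\mathbf x,\mathbf z$,
$$(\mathbf x-\mathbf z)^T(F(\mathbf x)-F(\mathbf z))\ge m\|\mathbf x-\mathbf z\|^2,\qquad \|F(\mathbf x)-F(\mathbf z)\|\le L\|\mathbf x-\mathbf z\|.$$

These assumptions are in force throughout. The condition number is $\kappa=L/m$, and the unique Nash equilibrium $\mathbf x^*$ is the zero of $F$. Let $\rho$ be the projection onto $\Omega=\prod_i[-\bar U_i,\underline U_i]$, with components $\rho_i$. Saturated gradient play is
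$$\dot{\mathbf x}=-\boldsymbol\sigma,\qquad \boldsymbol\sigma=\rho(\mathbf y),\qquad \mathbf y=F(\mathbf x).\tag{1}$$
Unless stated otherwise, the limit is *common*: $\underline U_i=\bar U_i=\bar U$ for all $i$. Then $\mathbf x(t)\to\mathbf x^*$ by [3, Theorem 1].

For $\mathbf x_0=\mathbf x(0)\ne\mathbf x^*$, let $T_{\rm sat}$ be the first time after which $\|\mathbf y\|_\infty\le\bar U$ holds forever. Define
$$\Gamma(N,\kappa)=\sup\ \sup_{t\ge0}\frac{\|\mathbf x(t)-\mathbf x^*\|}{\|\mathbf x_0-\mathbf x^*\|},\qquad \mathcal T(N,\kappa)=\sup\frac{\bar U\,T_{\rm sat}}{\|\mathbf x_0-\mathbf x^*\|_\infty}.$$
The outer suprema range over all initial states and all $N$-player games with condition number at most $\kappa$. The inner supremum is the *overshoot* of a trajectory. Note that $\|\mathbf x_0-\mathbf x^*\|_\infty/\bar U$ is the minimum time in which admissible inputs can reach $\mathbf x^*$.

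**Remark 1.** The change of variables $\mathbf x(t)\mapsto (m/\bar U)(\mathbf x(t/m)-\mathbf x^*)$ preserves both ratios. In the upper bounds we therefore take $\mathbf x^*=0$, $m=1$, $L=\kappa$ and, for a common limit, $\bar U=1$.

The Lyapunov function of [3], written for general limits, is
$$V=\sum_i\int_0^{y_i}\rho_i(s)\,ds=\max_{\mathbf p\in\Omega}\Big(\mathbf p^T\mathbf y-\tfrac12\|\mathbf p\|^2\Big)=\boldsymbol\sigma^T\mathbf y-\tfrac12\|\boldsymbol\sigma\|^2.\tag{2}$$
It satisfies $0\le V\le\frac12\|\mathbf y\|^2$ and
$$\dot V=-\boldsymbol\sigma^T DF(\mathbf x)\boldsymbol\sigma\le-m\|\boldsymbol\sigma\|^2.\tag{3}$$

**Remark 2.** In a potential game, the potential is nonincreasing along (1), so the overshoot is at most $\sqrt\kappa$. Any growth with $N$ must come from the asymmetry of $DF$.

## III. Main Results

Upper bounds, lower bounds and asymmetric limits are considered in turn.

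### A. Upper bounds

#### 1) Arbitrary condition numbers

The first result shows that the distance to the equilibrium can grow only at the expense of $V$.

**Lemma 1.** For arbitrary limits, $W=\|\mathbf x-\mathbf x^*\|^2V^{\kappa-1}$ is nonincreasing along (1).

*Proof:* Away from the equilibrium, $V>0$ and $\boldsymbol\sigma\neq0$. By (3),
$$\dot W\le V^{\kappa-2}\big(-2(\boldsymbol\sigma^T\mathbf x)V-(\kappa-1)\|\boldsymbol\sigma\|^2\|\mathbf x\|^2\big).$$
This is nonpositive if $\boldsymbol\sigma^T\mathbf x\ge0$. Otherwise, we use $V\le\boldsymbol\sigma^T\mathbf y$ and an inequality of Buzano type [10]. The reflection $\mathbf x-2(\boldsymbol\sigma^T\mathbf x)\boldsymbol\sigma/\|\boldsymbol\sigma\|^2$ has norm $\|\mathbf x\|$. Taking its inner product with $\mathbf y$ gives
$$-2(\boldsymbol\sigma^T\mathbf x)(\boldsymbol\sigma^T\mathbf y)\le\|\boldsymbol\sigma\|^2\big(\|\mathbf x\|\|\mathbf y\|-\mathbf x^T\mathbf y\big)\le(\kappa-1)\|\boldsymbol\sigma\|^2\|\mathbf x\|^2.$$
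Hence $\dot W\le0$. ∎

**Theorem 1.** For all $N\ge1$ and $\kappa\ge1$,
$$\Gamma(N,\kappa)\le(2\kappa\sqrt N)^{\frac{\kappa-1}{\kappa+1}}\le2\kappa N^{\frac12-\frac1{\kappa+1}},\qquad \mathcal T(N,\kappa)\le2(\kappa N)^{1-\frac1{\kappa+1}}.$$

*Proof:* We have $V(0)\le\sum_i|y_i(0)|\le\kappa\sqrt N\|\mathbf x_0\|$. Suppose that $\|\mathbf x\|$ attains its maximum at $t>0$. Then $\boldsymbol\sigma^T\mathbf x=0<\mathbf y^T\mathbf x$ at that time, so $\boldsymbol\sigma\ne\mathbf y$ and $\|\mathbf y\|>1$. Choosing $\mathbf p=\mathbf y/\|\mathbf y\|$ in (2) gives $V\ge\|\mathbf y\|/2\ge\|\mathbf x\|/2$. Lemma 1 now yields
$$\|\mathbf x(t)\|^{\kappa+1}\le(2\kappa\sqrt N)^{\kappa-1}\|\mathbf x_0\|^{\kappa+1}.$$

For the second bound, let $R=\|\mathbf x_0\|_\infty$, so that $\kappa W(0)\le R(\kappa NR)^\kappa$. Since $V\le\kappa\|\boldsymbol\sigma\|\|\mathbf x\|$, (3) and Lemma 1 give $\dot V\le-V^{\kappa+1}/(\kappa^2W(0))$. Therefore $V(t)^\kappa\le\kappa W(0)/t$. At $t_1=R(\kappa N)^{\kappa/(\kappa+1)}$, this implies $V(t_1)\le t_1$.

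Whenever $V>1/2$, we have $\|\boldsymbol\sigma\|\ge1$ and thus $\dot V\le-1$. Consequently $V\le1/2$, and hence $\|\mathbf y\|_\infty\le1$, for all $t\ge2t_1$. ∎

#### 2) Small condition numbers

Lemma 1 does not use the fact that the players need time to move. Using it removes the dependence on $N$ when $\kappa$ is small. For general limits, let
$$\mu=\min_i\min\{\underline U_i/\bar U_i,\ \bar U_i/\underline U_i\}\in(0,1].$$

**Theorem 2.** If $\kappa^2<1+\mu$, every trajectory of (1) has overshoot at most $4/(1+\mu-\kappa^2)$. In particular, $\Gamma(N,\kappa)\le4/(2-\kappa^2)$ for $\kappa<\sqrt2$ and all $N$.

*Proof:* Let $\delta=1+\mu-\kappa^2\in(0,1]$ and $\tau=t+4/\delta$. Consider the time-weighted Lyapunov function
$$Z=(\tau-1)V+\|\mathbf x\|^2.$$
Write $V=2\boldsymbol\sigma^T\mathbf y-\|\boldsymbol\sigma\|^2-V$. By (3),
$$\dot Z\le-V+2\boldsymbol\sigma^T(\mathbf y-\mathbf x)-\tau\|\boldsymbol\sigma\|^2\le-V+\|\mathbf y-\mathbf x\|^2/\tau.$$
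Assumption 2 gives $\|\mathbf y-\mathbf x\|^2\le(\kappa^2-1)\|\mathbf x\|^2$. Hence
$$\tau\dot Z\le(\mu-\delta)\|\mathbf x\|^2-\tau V.\tag{4}$$

Since $\mathbf x-\mathbf x_0\in-t\Omega$ and $-\mu\Omega\subset\Omega$, the vector $\mathbf p=\mu(\mathbf x-\mathbf x_0)/\tau$ belongs to $\Omega$. Substituting it in (2) and using $\kappa^2<2$, we obtain
$$\begin{aligned}\tau V&\ge\mu\|\mathbf x\|^2-\kappa\|\mathbf x_0\|\|\mathbf x\|-\tfrac\delta4\big(\|\mathbf x\|^2+\|\mathbf x_0\|^2\big)\\&\ge\big(\mu-\tfrac\delta2\big)\|\mathbf x\|^2-\tfrac3\delta\|\mathbf x_0\|^2.\end{aligned}$$
Apply this bound to the part $(1-\delta/4)\tau V$ of the last term in (4). Then
$$\tau\dot Z\le-\tfrac\delta4\big(\|\mathbf x\|^2+\tau V\big)+\tfrac3\delta\|\mathbf x_0\|^2\le-\tfrac\delta4Z+\tfrac3\delta\|\mathbf x_0\|^2.$$
As $Z(0)\le(4/\delta+1)\|\mathbf x_0\|^2$, it follows that $\|\mathbf x\|^2\le Z\le12\|\mathbf x_0\|^2/\delta^2$ for all $t$. ∎

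### B. Lower bounds

At large amplitudes, $V$ is close to $\sum_i|y_i|$. We arrange for a group of saturated players to hand most of this sum to a smaller group, which hands it to a still smaller one. The sum decreases at each step, while $\|\mathbf y\|$ increases. The idea of a scale-by-scale transfer comes from dyadic models of fluid flow [11], [12]. Throughout this subsection $\bar U=1$.

#### 1) A family of linear-quadratic games

Fix a rational $q\in(0,1/2]$ and $\lambda>0$ such that
$$1/q<\lambda^2<2/(1-q).\tag{5}$$
Then $\sqrt2<\lambda<2$ and $q\lambda<1$. Define
$$\alpha=\frac{\lambda^2-1}{1+q\lambda^2},\quad \epsilon=\frac{(\lambda-1)(1-q\lambda)}{1+q\lambda^2},\quad c=\frac q{1-q},\quad s=\frac{2\alpha\sqrt q}{1-q}.$$
We have $\alpha,\epsilon\in(0,1)$, $c\le1$, and
$$\alpha-\lambda\epsilon=\epsilon+\alpha q\lambda=\lambda-1,\qquad r:=\frac s\epsilon=\frac{2\sqrt q\,(\lambda+1)}{(1-q)(1-q\lambda)}.\tag{6}$$

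For $K\ge1$, the *core* players form groups $G_-,G_0,\dots,G_K,G_+$. Their sizes are
$$|G_k|=n_k=n_0q^k,\qquad |G_-|=cn_0,\qquad |G_+|=cn_K,$$
where $n_0$ is chosen to make them integers. Let $\mathbf g_-,\mathbf g_k,\mathbf g_+$ be the indicator vectors of the groups. For $0\le k\le K$, set
$$\mathbf a_k=\mathbf g_++\sum_{k<j\le K}\mathbf g_j,\qquad \mathbf b_k=q^k\mathbf g_-+\sum_{0\le j<k}q^{k-j}\mathbf g_j,$$
$$\boldsymbol\psi_k=\mathbf a_k-c\,\mathbf g_k,\qquad \boldsymbol\chi_k=\mathbf b_k-c\,\mathbf g_k.$$

Add $144$ further copies of the set of core players, so that $N=145(1+2c)n_0$. Extend $\mathbf g_k$ by zero, and define
$$\mathbf w_k=\alpha\begin{pmatrix}\mathbf a_k-\mathbf b_k\\ \tfrac1{12}\mathbf 1_{144}\otimes(\boldsymbol\psi_k+\boldsymbol\chi_k)\end{pmatrix}\in\mathbb R^N.$$
The copies make the $\mathbf w_k$ orthogonal, as in a unitary dilation [13], and they are numerous enough to move slowly. Let $E$ be the span of all $\mathbf g_k$ and $\mathbf w_k$, $0\le k\le K$. Put $L=(\epsilon^2+s^2)^{-1/2}$ and $m=\epsilon L^2$.

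**Lemma 2.** There is a skew-symmetric matrix $S$ with range in $E$ such that $A=mI+S$ satisfies
$$\|A\|\le L,\qquad A(\epsilon\mathbf g_k+\mathbf w_k)=\mathbf g_k\quad(0\le k\le K).$$
Moreover, for $0\le k<K$, the vector
$$\mathbf v_k=\frac{\lambda(\epsilon\mathbf g_{k+1}+\mathbf w_{k+1})-(\epsilon\mathbf g_k+\mathbf w_k)}{\lambda-1}$$
equals $-1$ on $G_k\cup G_{k+1}$, and its other entries have absolute value at most $\alpha$.

*Proof:* We have $\mathbf a_{k-1}=\mathbf a_k+\mathbf g_k$, $\mathbf b_{k+1}=q(\mathbf b_k+\mathbf g_k)$ and $q(1+c)=c$. Induction gives $\|\mathbf a_k\|^2=\|\mathbf b_k\|^2=cn_k$. Hence $\|\boldsymbol\psi_k\|^2=\|\boldsymbol\chi_k\|^2=c(1+c)n_k$.

Let $l>k$. The entries of $\boldsymbol\psi_l$ sum to zero, and $\boldsymbol\psi_k$ is constant on the support of $\boldsymbol\psi_l$. Thus $\boldsymbol\psi_k^T\boldsymbol\psi_l=0$. On the support of $\boldsymbol\chi_k$ we have $\boldsymbol\chi_l=q^{l-k}(\mathbf b_k+\mathbf g_k)$. Thus $\boldsymbol\chi_k^T\boldsymbol\chi_l=q^{l-k}(cn_k-cn_k)=0$. Since $\mathbf a_k-\mathbf b_k=\boldsymbol\psi_k-\boldsymbol\chi_k$, for all $k,l$,
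$$\mathbf w_k^T\mathbf w_l=2\alpha^2(\boldsymbol\psi_k^T\boldsymbol\psi_l+\boldsymbol\chi_k^T\boldsymbol\chi_l)=s^2n_k\delta_{kl}=s^2\,\mathbf g_k^T\mathbf g_l.$$
In addition, $\mathbf g_k^T\mathbf w_k=0$ and, for $l>k$,
$$\mathbf g_l^T\mathbf w_k=\alpha n_l=\alpha q^{l-k}n_k=-\mathbf g_k^T\mathbf w_l.$$

The families $(\mathbf g_k,\mathbf w_k/s)_k$ and $(\mathbf w_k/s,-\mathbf g_k)_k$ therefore have the same Gram matrix. So there is a linear isometry $J$ of $E$ that maps the first family to the second. It satisfies $J^2=-I$ on $E$ and is thus skew-symmetric. Extend $J$ by zero on $E^\perp$ and put $S=-sL^2J$. Then $A=L^2(\epsilon I-sJ)$ has norm at most $L$, and $A(\epsilon I+sJ)\mathbf g_k=\mathbf g_k$.

It remains to compute the entries of $\mathbf v_k$.

- On $G_{k+1}$ they equal $(\lambda\epsilon-\alpha)/(\lambda-1)$, and on $G_k$ they equal $-(\alpha q\lambda+\epsilon)/(\lambda-1)$. Both values are $-1$ by (6).
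- On the later core groups they equal $\alpha$.
- On the earlier core groups $\mathbf w_{k+1}=q\mathbf w_k$, so they are bounded by $\alpha(1-q\lambda)/(\lambda-1)$. This is at most $\alpha$ because $\lambda+q\lambda>\lambda+1/\lambda\ge2$.
- On the copies, the entries of $\mathbf w_k$ and $\mathbf w_{k+1}$ are bounded by $\alpha/6$. Hence those of $\mathbf v_k$ are bounded by $\alpha(\lambda+1)/(6(\lambda-1))$, which is less than $\alpha$ because $\lambda>\sqrt2$. ∎

The game to be considered has the costs
$$f_i(\mathbf x)=\frac m2x_i^2+x_i\sum_jS_{ij}x_j.\tag{7}$$
Its pseudo-gradient is $A\mathbf x$, its equilibrium is $0$, and Assumption 2 holds with $L/m=\sqrt{1+r^2}$.

#### 2) Transfer of the gradient between groups

The vectors that are constant on each of $G_0,\dots,G_K$ form a subspace containing $E$. This subspace is invariant under $A$ and $\rho$, and hence under (1). We consider trajectories in it.

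**Lemma 3.** There is a constant $C_1$, depending only on $q$ and $\lambda$, with the following property. Let $0\le k<K$. Suppose that at time $t_k$ we have $y_i=h\ge C_1N$ on $G_k$ and $|y_i|\le1$ elsewhere. Then at a later time $t_{k+1}=t_k+T$ we have $y_i=h'$ on $G_{k+1}$ and $|y_i|\le1$ elsewhere, where
$$|T-(\lambda-1)h|+|h'-\lambda h|\le C_1\sqrt{Nh}.$$

*Proof:* Let $t_{k+1}$ be the first time after $t_k$ at which $y_i=1$ on $G_k$. It is finite because $\mathbf x(t)\to0$. Put $\mathbf p=-\mathbf v_k$ and
$$\Psi=\sum_i\Psi_i,\qquad \Psi_i=\int_{p_i}^{y_i}(\rho_i(\eta)-p_i)\,d\eta\ge0.$$
Note that $\Psi_i=\frac12(y_i-p_i)^2$ if $|y_i|\le1$, and $\Psi_i=0$ if $p_i=1\le y_i$. Hence $\Psi(t_k)\le2N$. By Lemma 2,
$$\dot{\mathbf y}=A\mathbf v_k-A(\boldsymbol\sigma-\mathbf p),\qquad A\mathbf v_k=\frac{\lambda\mathbf g_{k+1}-\mathbf g_k}{\lambda-1}.\tag{8}$$
On $[t_k,t_{k+1}]$, the vector $\boldsymbol\sigma-\mathbf p$ vanishes on $G_k$ and is nonpositive on $G_{k+1}$. Thus $(\boldsymbol\sigma-\mathbf p)^TA\mathbf v_k\le0$, and
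$$\dot\Psi\le-m\|\boldsymbol\sigma-\mathbf p\|^2,\qquad\int_{t_k}^{t_{k+1}}\|\boldsymbol\sigma-\mathbf p\|^2dt\le\frac{2N}m.\tag{9}$$

Integrate (8), use the Cauchy–Schwarz inequality, and read off one coordinate in $G_k$ and one in $G_{k+1}$. With $D=L\sqrt{2NT/m}$, this gives
$$\Big|1-h+\frac T{\lambda-1}\Big|\le D,\qquad\Big|h'-\frac{\lambda T}{\lambda-1}\Big|\le1+D.$$
If $h/N$ is large enough, the first inequality forces $\frac12\le T/((\lambda-1)h)\le2$. Then $D$ is at most a constant multiple of $\sqrt{Nh}$, and the claimed estimate follows.

It remains to check the other players. For large $h/N$, we have $T>2N/(m(1-\alpha)^2)$. By (9), there is a time in $[t_k,t_{k+1}]$ at which $\|\boldsymbol\sigma-\mathbf p\|<1-\alpha$. At that time, $|y_i|<1$ outside $G_k\cup G_{k+1}$ and $y_i>0$ on $G_k\cup G_{k+1}$. Hence
$$\Psi=\tfrac12\|\boldsymbol\sigma-\mathbf p\|^2<\tfrac12(1-\alpha)^2$$
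at that time, and by (9) also $\Psi(t_{k+1})<\frac12(1-\alpha)^2$. A player with $|p_i|\le\alpha$ and $|y_i|\ge1$ would have $\Psi_i\ge\frac12(1-\alpha)^2$. So $|y_i(t_{k+1})|<1$ outside $G_k\cup G_{k+1}$, while $y_i(t_{k+1})=1$ on $G_k$. ∎

**Theorem 3.** There is an absolute constant $c_0>0$ such that, for all $N\ge1$:

(i) if $\kappa>26$, then
$$\Gamma(N,\kappa)\ge c_0N^{\frac12-\frac{13}\kappa},\qquad\mathcal T(N,\kappa)\ge c_0N^{1-\frac{13}\kappa};$$

(ii) $\Gamma(N,12)\ge c_0N^{1/1400}$.

For $N$ above an absolute constant, these bounds are attained by games of the form (7), from initial states with $\|\mathbf x_0\|_\infty\le C(\kappa)N\bar U/m$.

*Proof:* Start from $\mathbf x_0=R(\epsilon\mathbf g_0+\mathbf w_0)$. Then
$$\mathbf y(0)=R\mathbf g_0,\qquad\|\mathbf x_0\|=R\sqrt{n_0}/L,\qquad\|\mathbf x_0\|_\infty\le R.$$
Apply Lemma 3 repeatedly with $t_0=0$ and $h_0=R$, writing $h_k$ for the value of $y_i(t_k)$ on $G_k$. We claim that $h_k\ge\lambda^kR/2$ if $R\ge C_2N$, where $C_2$ is large and depends only on $q$ and $\lambda$. Indeed, if this holds for all $j<k$, then
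$$\frac{h_k}{\lambda^kR}\ge\prod_{j<k}\Big(1-C_1\sqrt{N/h_j}\Big)\ge1-\frac{C_1\sqrt{2/C_2}}{1-\lambda^{-1/2}}\ge\frac12.$$
For large $C_2$, Lemma 3 also gives $t_K-t_{K-1}\ge(\lambda-1)h_{K-1}/2$. Since $\|\mathbf x(t_K)\|\ge h_K\sqrt{n_K}/L$ and $h_K>1$, we obtain
$$\frac{\|\mathbf x(t_K)\|}{\|\mathbf x_0\|}\ge\frac12(q\lambda^2)^{K/2},\qquad\frac{T_{\rm sat}}{\|\mathbf x_0\|_\infty}\ge\frac{\lambda-1}{4\lambda}\lambda^K\ge\frac{\lambda^K}{14}.\tag{10}$$

For (i), take $q=1/2$, $n_0=2^K$ and $\lambda=2^{1-13/\kappa}$. Then (5) holds and the game has $435\cdot2^K$ players. Let $d=\ln(2/\lambda)=13\ln2/\kappa$. Since $2-\lambda=2\sqrt{2\lambda}\sinh(d/2)\ge d\sqrt{2\lambda}$,
$$r=\frac{4\sqrt2(\lambda+1)}{2-\lambda}\le\frac{4(\lambda+1)}{d\sqrt\lambda}\le\frac{6\sqrt2}d<0.95\,\kappa.$$
Thus $\sqrt{1+r^2}\le\kappa$. Given $N\ge870$, choose the largest $K$ with $435\cdot2^K\le N$. Add the missing players as uncoupled players with cost $mx_i^2/2$, started at zero. As $2^K>N/870$, (10) gives (i).

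For (ii), take $q=17/50$, $\lambda=1.72$ and $n_0=33\cdot50^K$. Then $q\lambda^2=1.005856$ and $(1-q)\lambda^2<1.96$, so (5) holds. Moreover, $r<11.6$, so $\sqrt{1+r^2}<12$. The game has $9715\cdot50^K$ players, and $\ln(1.005856)/(2\ln50)>1/1400$. Adding players as before proves (ii).

The finitely many remaining values of $N$ are covered by decreasing $c_0$, since uncoupled games show that $\Gamma,\mathcal T\ge1$. ∎

**Remark 3.** As $\Gamma$ is nondecreasing in $\kappa$, Theorems 2 and 3 give
$$\sqrt2\le\kappa^*:=\sup\{\kappa:\ \sup\nolimits_N\Gamma(N,\kappa)<\infty\}\le12.$$
For large $\kappa$, Theorems 1 and 3 show that the exponent of $N$ in $\Gamma$ falls short of $1/2$ by an amount of exact order $1/\kappa$. The matrices $A$ above are normal, and unsaturated gradient play for them satisfies $\|\mathbf x(t)\|=e^{-mt}\|\mathbf x_0\|$. The growth is due entirely to the saturation.

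#### 3) Distributed seeking and a continuum of players

In the distributed strategy of [3, Theorem 2], player $i$ evaluates its gradient at an estimate $\hat{\mathbf x}_i$ of $\mathbf x$. The closed loop is
$$\dot x_i=-\rho_i(F_i(\hat{\mathbf x}_i)),\qquad\dot{\hat{\mathbf x}}=-\theta M(\hat{\mathbf x}-\mathbf 1_N\otimes\mathbf x),\tag{11}$$
where $\theta$ is the consensus gain. The matrix $-M$ is Hurwitz when the communication graph is undirected and connected.

**Corollary 1.** Take a game and an initial state from Theorem 3, any undirected connected graph, and exact initial estimates. For all sufficiently large $\theta$, the overshoot of the actions under (11) is at least half of that under (1).

*Proof:* The error $\mathbf e=\hat{\mathbf x}-\mathbf 1_N\otimes\mathbf x$ satisfies $\dot{\mathbf e}=-\theta M\mathbf e-\mathbf 1_N\otimes\dot{\mathbf x}$ and $\mathbf e(0)=0$. As $\dot{\mathbf x}$ is bounded, $\sup_t\|\mathbf e(t)\|=O(1/\theta)$. By Gronwall's inequality, the actions converge to the solution of (1) uniformly on bounded time intervals as $\theta\to\infty$. ∎

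**Corollary 2.** There is a skew-adjoint operator $S$ on $L^2[0,1]$ with $\|I+S\|\le12$ such that the pointwise saturated system
$$\dot x=-\mathrm{sat}\big((I+S)x\big),\qquad\mathrm{sat}(\eta)=\max\{-1,\min\{\eta,1\}\},$$
has unbounded solutions starting arbitrarily close to $0$.

*Proof:* For each $j\ge1$, take a game from Theorem 3(ii) with $N_j$ players, rescaled so that its matrix is $I+S_j$. Choose it with an initial state of root mean square $R_j\ge1$ and overshoot greater than $4^j$. This is possible because (10) holds for all large $R$.

Assign to each player of the $j$th game an interval of length $4^{-j}/(N_jR_j^2)$. These lengths sum to at most $1/3$ over all games, so the intervals can be chosen disjoint in $[0,1]$. Let $S$ act as $S_j$ on the step functions of the $j$th block, and as zero on the orthogonal complement of all these functions.

The vector field is globally Lipschitz, and the blocks evolve independently according to (1). The $j$th block starts with norm $2^{-j}$ and later exceeds $2^j$. Initialize the blocks with $j<j_0$ at zero, and take $j_0$ large. ∎

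### C. Asymmetric limits

Convergence extends to asymmetric limits, as noted in [3]. Uniformity in $N$ does not: the range of $\kappa$ in Theorem 2 must shrink to a point as $\mu\to0$.

**Theorem 4.** For every $\kappa>1$ and $n\ge2$, there are a linear-quadratic game with $2n$ players and condition number at most $\kappa$, player-dependent asymmetric limits, and a trajectory of (1) with overshoot at least
$$\frac{\kappa-1}{\pi(\kappa+1)}\ln\frac ne.$$

*Proof:* Let $\gamma=(\kappa-1)/(\kappa+1)$. Define the $n\times n$ matrix $Q$ by $Q_{ij}=1/(\pi(j-i))$ for $i\ne j$ and $Q_{ii}=0$. Hilbert's inequality states that $\|Q\|\le1$ [14]. We exploit the classical fact that its triangular part is of size $\ln n$ [15].

For $\boldsymbol\xi,\boldsymbol\zeta\in\mathbb R^n$, let $F(\boldsymbol\xi,\boldsymbol\zeta)=(\boldsymbol\xi,\boldsymbol\zeta-\gamma Q\boldsymbol\xi)$. This is the pseudo-gradient of a linear-quadratic game, and Assumption 2 holds with $m=1-\gamma$ and $L=1+\gamma$. For small $\omega>0$, impose the limits
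$$|\dot\xi_j|\le\omega^{2j},\qquad-\omega^{2n}\le\dot\zeta_i\le1,$$
and start from $\boldsymbol\xi=\mathbf 1_n$, $\boldsymbol\zeta=0$. Below, $o(1)$ refers to $\omega\to0$ with $n$ fixed.

Let $s_i=\omega^{-2i-1}$ for $1\le i<n$. On $[s_i,2s_i]$, we have $0\le\xi_j\le\omega^{2j}$ for $j\le i$, and $1-2\omega\le\xi_j\le1$ for $j>i$. Hence, uniformly on this interval,
$$(Q\boldsymbol\xi)_i=\frac1\pi\sum_{l=1}^{n-i}\frac1l+o(1)\ge\frac{\ln(n-i+1)}\pi-o(1).$$
During $[0,2s_{n-1}]$, each $\zeta_i$ can decrease by at most $2\omega$ in total. When $\zeta_i$ is below $\gamma(Q\boldsymbol\xi)_i$, it rises at a rate equal to the smaller of $1$ and the gap. Since $s_i\to\infty$, it follows that
$$\zeta_i(2s_{n-1})\ge\frac\gamma\pi\ln(n-i+1)-o(1),\qquad1\le i\le n.$$
At that time,
$$\frac{\|\boldsymbol\zeta\|}{\sqrt n}\ge\frac1n\sum_i\zeta_i\ge\frac{\gamma\ln n!}{\pi n}-o(1).$$
The initial norm is $\sqrt n$ and $\ln n!>n\ln(n/e)$, so a sufficiently small $\omega$ gives the claim. ∎

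If $\kappa=1$, then $F(\mathbf x)=m(\mathbf x-\mathbf x^*)$ and the distance never increases. The critical condition number for arbitrary limits is therefore exactly $1$.

These effects are not forced by the input constraints. Consider
$$\dot{\mathbf z}=-F(\mathbf z),\qquad\mathbf z(0)=\mathbf x_0,\qquad\dot{\mathbf x}=-\rho(\mathbf x-\mathbf z).\tag{12}$$
This is the reference-tracking structure used in [5], and for second-order players in [3], taken here with exact knowledge of $\mathbf z$ and with the reference started at $\mathbf x_0$.

**Proposition 1.** For all $N$ and all limits, the overshoot of $\mathbf x$ under (12) is at most $\sqrt{1+\kappa}$.

*Proof:* Normalize $\mathbf x^*=0$. Since $x_i$ starts at $z_i(0)$ and always moves toward $z_i$, we have $|x_i(t)|\le\sup_{t'}|z_i(t')|$. Moreover, $\|\mathbf z(t)\|\le e^{-mt}\|\mathbf x_0\|$. Therefore
$$\|\mathbf x(t)\|^2\le\|\mathbf x_0\|^2+2\int_0^\infty\|\mathbf z\|\|\dot{\mathbf z}\|\,dt'\le(1+\kappa)\|\mathbf x_0\|^2.\qquad∎$$

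## IV. Numerical Example

The values in this section come from Lemma 3 in the limit $R\to\infty$; they are not simulation results. Take $q=1/2$ and $\lambda=9/5$. Then $\alpha=112/131$, $\epsilon=4/131$ and $\kappa\approx79.2$. Each transfer halves the size of the saturated group and multiplies the distance to the equilibrium by $\lambda\sqrt q\approx1.27$.

If unequal symmetric limits are allowed, the same example needs few players. The trajectory is constant on each core group and on the union of the $144$ copies of each group. Such a set of $n$ players can be replaced by one player with action $\sqrt n\,x_i$ and limit $\sqrt n$. This restricts $A$ to an invariant subspace in an orthonormal basis, so distances and the constants $m,L$ are preserved. Only $2(K+3)$ players remain, and the overshoot is exponential in their number.

| $K$ | Players, common limit | Players, unequal limits | $\lVert\mathbf x(t_K)\rVert/\lVert\mathbf x_0\rVert$ | $t_K/R$ |
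|---|---|---|---|---|
| 10 | $4.5\times10^5$ | 26 | 11.2 | 356 |
| 20 | $4.6\times10^8$ | 46 | 124 | $1.3\times10^5$ |
| 30 | $4.7\times10^{11}$ | 66 | 1389 | $4.6\times10^7$ |

## V. Conclusions

With a common symmetric limit, saturated gradient play is stable uniformly in the number of players for $\kappa<\sqrt2$, and is not for $\kappa\ge12$. For large fixed $\kappa$, its worst overshoot is $N^{1/2-\Theta(1/\kappa)}$ and its worst relative time in saturation is $N^{1-\Theta(1/\kappa)}$. With arbitrary asymmetric limits, uniformity fails for every $\kappa>1$.

The exact value of $\kappa^*$ and the exact exponents are not determined here. The games in Theorem 3 are densely coupled, and the proof uses initial errors of order $N$. Whether sparse coupling or bounded initial errors suffice remains open.
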